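\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Invert the Wealth: A Short Proof of Finite-Time Power\\
for Feature-Aware Quantile Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A quantile forecaster can be audited by betting on its coverage errors, with
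stakes learned online from contextual features. Antonov, Mukherjee, Pibernik
and Choe (2026) proved a finite-time power theorem for such audits without an
i.i.d.\ assumption. If some comparator has predictable edge $\kappa$, then past
a certification time $n$ the probability of not rejecting by round $T$ is at
most $\exp(-2\kappa^2T)$, and the mean rejection time is at most
$n+1/(2\kappa^2)$. Their proof applies martingale concentration to a
linearization of the log-wealth. We prove the theorem from one polynomial
identity and Markov's inequality. The identity shows that the edge is a
contraction rate: each round multiplies the expected reciprocal of the
comparator's wealth by at most $1-\kappa$. With the same hypotheses and the same
$n$, this gives the stronger bounds $\exp(-\kappa T/2)$ and $n+2/\kappa$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A useful audit must seldom reject a calibrated forecaster, and it must reject a
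miscalibrated one soon. For audits based on betting, the first requirement has a
very short proof, which goes back to \citet{ville}. Under the null hypothesis
the auditor's wealth is a nonnegative martingale, so it is unlikely ever to be
large.

The second requirement usually takes more work, particularly when the data are
dependent and the bets are learned along the way. \citet{antonov} establish it
for conditional quantile forecasts. Their auditor (the ``skeptic'') places stakes
that are linear in a vector of observed features. Their main result, Theorem~3.2,
assumes that one fixed weight vector has a positive \emph{predictable edge} in
every round after some onset time. It turns a pathwise regret bound into an
exponential tail bound for the rejection time, and hence into power one and a
bound on the mean.

We show that this theorem has a proof much like the proof of validity. Under the
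alternative, the \emph{reciprocal} of the comparator's wealth shrinks
geometrically in expectation, so that wealth is unlikely to be small. The regret
bound then passes the conclusion to the skeptic. The whole argument is
Lemma~\ref{lem:reciprocal} together with Appendix~\ref{app:main-proof}.

\subsection{Related work and contributions}

The only earlier proof of the theorem that we know is the original one. It
bounds the log-wealth below by a quadratic, separates a martingale from its
drift, and controls the martingale with an Azuma--Hoeffding inequality for
predictable ranges \citep[Lemma~C.2]{antonov}. That inequality rests on
Hoeffding's lemma and an optimized exponential moment. The outcome is a bound for
cumulative edges (their Theorem~C.10), which is then specialized by checking a
linear envelope.

In method, the closest work is that of \citet{forreA,forreB}, who bounds
type-II errors of betting tests by negative moments of the wealth, in the
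tradition of \citet{chernoff}. Our use of the tower property and Markov's
inequality is the argument of \citet[Corollary~4.3 and Remark~4.4]{forreB}, where
a bound on a one-step negative moment is a hypothesis. What we add is that the
quadratic edge supplies this bound, at exponent $-1$ and with rate $\kappa$, by
algebra alone. Appendix~\ref{app:related} discusses other connections.

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{An elementary proof of finite-time power.}
We prove Theorem~3.2 of \citet{antonov} in full (Theorem~\ref{thm:main}). The
proof needs no expansion of the logarithm, no martingale decomposition, no
Hoeffding lemma and no choice of a tuning parameter.

\item \textbf{Sharper bounds from the same proof.}
The tail exponent and the additive term in the mean rejection time both improve
by the factor $1/(4\kappa)>1$. The exponent is now linear in $\kappa$, which is
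the best possible order (Example~\ref{ex:sharp}).

\item \textbf{An extension to cumulative edges.}
A separate calculation with the squared reciprocal recovers Theorem~C.10 of
\citet{antonov}, including its constant (Appendix~\ref{app:cumulative}). The main
proof does not use it.
\end{enumerate}

\section{Feature-aware anytime audits}
\label{sec:setup}

\textbf{Forecasts and monitoring information.}
We work in the full-feature setting of \citet{antonov} and drop their
superscripts $\phi$ and ``ctx''. Fix $\alpha\in(0,1)$. In round $t\ge1$ a forecast
$\widehat q_t$ is issued and an outcome $Y_t$ follows. The centered hit is
\[
Z_t:=\mathbf 1\{Y_t\le\widehat q_t\}-\alpha\in I,
\qquad I:=[-\alpha,1-\alpha].
\]
The skeptic's information is a filtration $(\cH_t)_{t\ge0}$. The hit $Z_t$ is
$\cH_t$-measurable. The feature vector $\phi_t\in\mathbb R^d$ is
$\cH_{t-1}$-measurable, with $\|\phi_t\|_2\le R$ for a constant $R>0$. Relations
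between random variables are understood almost surely.

\medskip\noindent
\textbf{Contextual bets and regret.}
Let $K:=\{\theta\in\mathbb R^d:\|\theta\|_2\le1/(2R)\}$. For $\theta\in K$ the
stake $\langle\theta,\phi_t\rangle$ has absolute value at most $1/2$, so
$1+\langle\theta,\phi_t\rangle Z_t\ge1/2$.

\begin{definition}[Wealth, regret and rejection time]
An online learner selects $\cH_{t-1}$-measurable vectors $\theta_t\in K$. Its
wealth and the wealth of a fixed comparator $\theta\in K$ are
\[
M_T:=\prod_{t=1}^T\bigl(1+\langle\theta_t,\phi_t\rangle Z_t\bigr),
\qquad
W_T(\theta):=\prod_{t=1}^T\bigl(1+\langle\theta,\phi_t\rangle Z_t\bigr).
\]
A deterministic sequence $(r_T)_{T\ge1}$ is a \emph{pathwise regret bound} if
\begin{equation}\label{eq:regret}
\log W_T(\theta)-\log M_T\le r_T
\qquad\text{for all }\theta\in K\text{ and }T\ge1.
\end{equation}
For $\gamma\in(0,1)$, the audit rejects at
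$\tau_\gamma:=\inf\{T\ge1:M_T\ge1/\gamma\}$. Throughout, $\inf\emptyset:=\infty$.
\end{definition}

\noindent
\textbf{Validity.}
A law $P$ is calibrated if $\E_P[Z_t\mid\cH_{t-1}]=0$ for all $t$. In that case
$(M_T)$ is a nonnegative martingale with mean one, and Ville's inequality gives
$P(\tau_\gamma<\infty)\le\gamma$. This explains the threshold $1/\gamma$ but is
not needed for the power bounds.

\section{Power and stopping times from reciprocal wealth}
\label{sec:power}

\textbf{Alternatives with a predictable edge.}
Let $Q$ be any law, possibly dependent and nonstationary. Its conditional
miscalibration, and the quadratic edge of $\theta\in K$, are
\[
m_t:=\E_Q[Z_t\mid\cH_{t-1}]\in I,
\qquad
b_t(\theta):=\langle\theta,\phi_t\rangle m_t-\langle\theta,\phi_t\rangle^2 .
\]

\begin{definition}[Uniform-edge alternative; \citealp{antonov}, Definition~3.1]
Let $t_0\ge1$ be an integer and let
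$0<\kappa\le\frac14\max\{\alpha^2,(1-\alpha)^2\}$. We write
$Q\in\mathcal Q_{\kappa,t_0}$ if some fixed $\theta^\star\in K$ satisfies
$b_t(\theta^\star)\ge\kappa$, $Q$-a.s., for every $t\ge t_0$.
\end{definition}

\noindent
\textbf{From regret to power.}
In the next statement, power one and the rightmost bounds in \eqref{eq:tail} and
\eqref{eq:mean} make up Theorem~3.2 of \citet{antonov}. The middle bounds are the
improvement.

\begin{theorem}[Power against the uniform-edge alternative]
\label{thm:main}
Suppose that \eqref{eq:regret} holds, and let $\gamma\in(0,1)$ and
$Q\in\mathcal Q_{\kappa,t_0}$. Put $A:=\log(1/\gamma)+2(t_0-1)$, and suppose that
the certification time
\[
n:=\inf\bigl\{k\in\mathbb N,\ k\ge t_0:\ A+r_T\le\kappa T/2
\text{ for all integers }T\ge k\bigr\}
\]
is finite. Then, for every integer $T\ge n$,
\begin{equation}\label{eq:tail}
Q(\tau_\gamma>T)\le e^{-\kappa T/2}\le e^{-2\kappa^2T}.
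\end{equation}
Moreover, $Q(\tau_\gamma<\infty)=1$ and
\begin{equation}\label{eq:mean}
\E_Q[\tau_\gamma]\le n+\frac2\kappa\le n+\frac1{2\kappa^2}.
\end{equation}
\end{theorem}

\begin{remark}[The edge as a contraction rate]
The proof (Appendix~\ref{app:main-proof}) uses the edge of a stake $\lambda$
twice. First, $\lambda(m_t-\lambda)>0$ places $\lambda$ between $0$ and $m_t$, and
hence in the interval $I$ that contains $Z_t$. For such stakes,
\[
\frac1{1+\lambda Z_t}\le1-\lambda Z_t+\lambda^2 .
\]
Second, the conditional mean of the right side is exactly one minus the edge.
The first step is needed: the inequality fails for the legal stake $\lambda=1/2$
when $Z_t=-0.9$. Neither step requires $Z_t$ to be two-valued, so the theorem
holds for any adapted scores in $I$.
\end{remark}

\begin{remark}[Beyond a uniform edge]
Under intermittent miscalibration the edge can be negative in some rounds, and
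the stake may then lie outside $I$. Appendix~\ref{app:cumulative} covers this case
with a different one-step inequality.
\end{remark}

\begin{example}[The exponent has the right order]
\label{ex:sharp}
We apply a standard change of measure to the biased coin of
\citet[Example~C.7]{antonov}. Take $\alpha=1/2$, $d=1$, $\phi_t=R$ and
$0<\kappa<1/16$, and let the hits generate the filtration. Let them be i.i.d.,
with success probability $1/2$ under $P$ and $p=1/2+2\sqrt\kappa$ under $Q$. The
constant stake $\sqrt\kappa$ has edge $\kappa$, so $Q\in\mathcal Q_{\kappa,1}$. The
density $L_T=dP/dQ$ on $\cH_T$ satisfies
$\E_Q[L_T^2]=\{4p(1-p)\}^{-T}=(1-16\kappa)^{-T}$. For any stopping time $\tau$ with
$P(\tau<\infty)\le\gamma$, Cauchy--Schwarz gives
$(1-\gamma)^2\le P(\tau>T)^2\le Q(\tau>T)\,\E_Q[L_T^2]$. Thus
\[
Q(\tau>T)\ge(1-\gamma)^2(1-16\kappa)^T ,
\]
and no level-$\gamma$ test has a tail exponent above $16\kappa+O(\kappa^2)$ in this
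example.
\end{example}

\section{Conclusion}

A positive quadratic edge makes the comparator's reciprocal wealth contract in
expectation, and finite-time power follows by Markov's inequality. The original
proof bounds the fluctuations of every stake by those of the largest legal stake,
which costs a factor of order $\kappa$ in the exponent. Working with the
reciprocal removes both that step and its cost. We have kept the original
certification time and have not determined the best constant in the exponent.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Regret and power.}
Comparing the skeptic with a fixed strategy through a regret bound is an
established route to power. \citet{shekhar} use it for two-sample testing, and
\citet{casgrain} use it to obtain asymptotic power for elicitable and identifiable
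functionals. \citet{durand} bound mean rejection times under time-varying
alternatives, using high-probability lower bounds on the log-wealth. Their bounds
are variance-sensitive, so the gain over a worst-case Hoeffding bound is a known
phenomenon. The setting, the quadratic edge and the certification time used here
are all due to \citet{antonov}. We also keep their final step, the usual summation
of tail probabilities.

\paragraph{Negative moments of wealth.}
\citet{busseti} control drawdown probabilities by constraining a negative moment
of the one-step return. The log-optimal bet has expected reciprocal wealth at most
one, by the numeraire property \citep{long,larsson}, which \citet{waudby} use in
their study of rejection times. Our comparator need not be log-optimal, and we
need an explicit contraction factor below one. The general passage from negative
moments to type-II errors is stated in \citet[Lemma~2.22]{forreA} and
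\citet[Section~4.1]{forreB}. We write that step out where it is used, so the
proofs below depend on none of these papers.

\section{Theoretical details}

\subsection{Supporting lemma}

\begin{lemma}[Reciprocal of a wealth multiplier]
\label{lem:reciprocal}
If $z,\lambda\in I$ and $1+\lambda z>0$, then
$(1+\lambda z)^{-1}\le1-\lambda z+\lambda^2$.
\end{lemma}

\begin{proof}
The interval $I$ has length one and contains $0$, $z$ and $\lambda$. Hence
$|z|\le1$ and $|z-\lambda|\le1$, and
\[
(1+\lambda z)(1-\lambda z+\lambda^2)=1+\lambda^2\{1-z(z-\lambda)\}\ge1.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}
\label{app:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda_t:=\langle\theta^\star,\phi_t\rangle$ and $W_T:=W_T(\theta^\star)$.
For $t\ge t_0$ we have $\lambda_t(m_t-\lambda_t)\ge\kappa>0$, so $\lambda_t$ lies
between $0$ and $m_t$, and hence in $I$. By Lemma~\ref{lem:reciprocal},
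\[
\E_Q\bigl[(1+\lambda_tZ_t)^{-1}\bigm|\cH_{t-1}\bigr]
\le1-\lambda_tm_t+\lambda_t^2\le1-\kappa\le e^{-\kappa}.
\]
For $t<t_0$ we have $(1+\lambda_tZ_t)^{-1}\le2\le e^{2-\kappa}$. The tower property
therefore gives $\E_Q[1/W_T]\le e^{2(t_0-1)-\kappa T}$.

If $\tau_\gamma>T$, then $W_T\le e^{r_T}M_T<e^{r_T}/\gamma$ by \eqref{eq:regret}. So
for $T\ge n$, Markov's inequality applied to $1/W_T$ gives
\[
Q(\tau_\gamma>T)\le\frac{e^{r_T}}{\gamma}\,\E_Q[1/W_T]
\le e^{A+r_T-\kappa T}\le e^{-\kappa T/2}.
\]
Since $n\ge1$, summing the tail yields
\[
\E_Q[\tau_\gamma]=\sum_{T\ge0}Q(\tau_\gamma>T)
\le n+\int_0^\infty e^{-\kappa x/2}\,dx=n+\frac2\kappa ,
\]
and in particular $Q(\tau_\gamma<\infty)=1$. The rightmost inequalities in
\eqref{eq:tail} and \eqref{eq:mean} hold because $\kappa\le1/4$.
\end{proof}

\subsection{Extension to cumulative edges}
\label{app:cumulative}

For two-valued hits, the following inequality holds whatever the sign of the edge.

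\begin{lemma}[Squared reciprocal of a wealth multiplier]
\label{lem:square}
Let $Z\in\{-\alpha,1-\alpha\}$ have mean $m$, and let $|\lambda|\le1/2$. Then
$\E[(1+\lambda Z)^{-2}]\le\exp\{-2(\lambda m-\lambda^2)\}$.
\end{lemma}

\begin{proof}
The two values of $\lambda Z$ are $x:=-\alpha\lambda$ and $y:=(1-\alpha)\lambda$.
They satisfy $x^2+y^2\le\lambda^2$ and $c:=1+(x+y)/2\ge3/4$. Let
$U:=1+x+y-\lambda Z$ be the multiplier of the outcome that did not occur. Then
\[
\frac1{1+\lambda Z}=\frac{U}{(1+x)(1+y)},
\qquad (U-c)^2=\frac{\lambda^2}4 .
\]
The second identity writes $\E[U^2]$ as a product of two positive factors.
Applying $v\le e^{v-1}$ to each,
\[
\E[U^2]=c\Bigl(2\E[U]-c+\frac{\lambda^2}{4c}\Bigr)
\le\exp\Bigl(2\E[U]-2+\frac{\lambda^2}{4c}\Bigr)
\le\exp\Bigl(2(x+y)-2\lambda m+\frac{\lambda^2}3\Bigr).
\]
For $|v|\le1/2$, the power series of the logarithm gives
\[
\log(1+v)\ge v-\frac{v^2}2-\frac{|v|^3}{3(1-|v|)}\ge v-\frac56v^2 .
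\]
Hence $\{(1+x)(1+y)\}^{-2}\le\exp\{-2(x+y)+5\lambda^2/3\}$. Multiplying this by the
bound on $\E[U^2]$ proves the lemma.
\end{proof}

\begin{theorem}[Power under a cumulative edge]
\label{thm:cumulative}
Suppose that \eqref{eq:regret} holds, and fix $\gamma\in(0,1)$ and $T\ge1$. Let
$\theta^\star\in K$ and a constant $D_T$ satisfy
$\sum_{t=1}^Tb_t(\theta^\star)\ge D_T$, $Q$-a.s. If
$s_T:=D_T-r_T-\log(1/\gamma)>0$, then
\[
Q(\tau_\gamma>T)\le e^{-2s_T}
\qquad\text{and}\qquad
Q(\tau_\gamma>T)\le e^{-8s_T^2/T}.
\]
\end{theorem}

The second bound is Theorem~C.10 of \citet{antonov}. We deduce it from the first.

\begin{proof}
Write $W_t:=W_t(\theta^\star)$ and $b_t:=b_t(\theta^\star)$. Apply
Lemma~\ref{lem:square} conditionally on $\cH_{t-1}$. It shows that
$W_t^{-2}\exp(2\sum_{i\le t}b_i)$ is a $Q$-supermartingale starting at one, so
$\E_Q[W_T^{-2}]\le e^{-2D_T}$. As before, $\tau_\gamma>T$ implies
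$W_T<e^{r_T}/\gamma$. Markov's inequality applied to $W_T^{-2}$ gives the first
bound.

For the second bound we may assume $Q(\tau_\gamma>T)>0$. On that event,
\eqref{eq:regret} with $\theta=0$ gives $1\le e^{r_T}M_T<e^{r_T}/\gamma$, so
$s_T<D_T$. Also $b_t\le m_t^2/4\le1/4$, so $D_T\le T/4$. Therefore
$8s_T^2/T\le2s_T$.
\end{proof}

\end{document}
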